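\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{myrem}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\bm 1}
\newcommand{\TD}{T_{\mathrm D}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\MTTF}{\mathrm{MTTF}}

\begin{document}

\title{Reliability inference beyond the observation horizon\\ for hidden Markov renewal models}
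\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what independent trajectories observed up to a common horizon $M$ reveal about a partially observed system at a later time $t$. The system is a hidden Markov renewal chain with finitely many states and sojourn times at most $K$; hidden Markov models are the case $K=1$. Consider two such chains with $d$ states in total, and let $t\geq M\geq d(2K-1)$. The total variation distance between their observed processes up to time $t$ is at most $C(t/M)^{d-1}$ times their total variation distance up to time $M$. It is also at most $C(t/M)^{d-3/2}$ times their Hellinger distance up to time $M$. The constant depends on $d$ alone, both exponents are optimal, and no exposure, rank, mixing or separation condition is imposed. For $s\geq2$ states and a fixed finite set of marks, the minimax error in estimating the law of the observed process up to time $t$ from $L$ trajectories has order $\min\{1,(t/M)^{2s-3/2}L^{-1/2}\}$. This holds exactly for fixed $M$, and up to a logarithmic factor when $M$ grows with $K$ fixed. We obtain the corresponding rate for the mean time to failure under an upper bound on its value from every state. A polynomial comparison, with a larger exponent and a longer minimal horizon, remains valid when some transitions are not recorded.
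\end{abstract}

\section{Introduction}
\label{S:1}

A reliability study usually ends long before the service life of the system under test. Its conclusions about later times rest on a time-homogeneous model, often a Markov or semi-Markov chain on a finite set of physical states. These states are rarely seen directly. The data consist of sensor readings, alarms, failures and repairs, and they lead to hidden Markov models, hidden Markov renewal chains and hidden semi-Markov models \citep{BL08,VL15}.

\citet{THV26} develop inference for a fully observed semi-Markov chain from $L$ independent trajectories with a common horizon $M$. They show that the tails of the sojourn distributions are not identified, and they introduce age-restricted indicators that may extend beyond $M$ in calendar time. Their Gaussian limits hold for fixed $M$, provided that every required transition row is exposed. They point to growing horizons and to hidden states as matters outside their analysis. The question treated here lies behind both. Once the sojourn tails have been dealt with, how far beyond $M$ do the data determine the behaviour of a system whose states are hidden?

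The qualitative answer is classical. Two hidden Markov models with $s$ and $s'$ states that agree on the first $s+s'-1$ outputs agree for ever \citep{BK57,Gil59,Paz71}. The quantitative results known to us need non-degeneracy. \citet{HKZ12} learn the law of long output sequences from short ones, with bounds that involve the inverses of certain smallest singular values. Rank conditions also underlie the identification of the parameters \citep{GCR16,AHL16}, and estimation of the parameters breaks down as these conditions degenerate \citep{AGN23}. For a fully observed chain, \citet{CW24} estimate long passage times from short trajectories whose initial law charges every transient state. \citet{LWY21} compare the probabilities of reaching a state at two proportional horizons, with a constant depending only on the number of states.

Non-degeneracy is hard to justify in reliability. Late degradation stages are seldom reached during the test, different stages may give almost identical readings, and failures are rare. We therefore look for a comparison between two horizons that is uniform over all models of a given size. Its scalar prototype is Tur\'an's inequality. For a sum of $d$ non-growing exponentials, the maximum on $[0,t]$ is at most $(Ct/M)^{d-1}$ times the maximum on $[0,M]$ \citep{Tur84,Naz93,Fri26}. This controls a single curve generated by the powers of one matrix. The law of an observed history involves exponentially many products of non-commuting matrices, and to our knowledge no such comparison was available for it.

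The paper makes three contributions. First, we prove the comparison for hidden Markov renewal chains with sojourn times at most $K$. Take two chains with $d$ states in total, and let $\Delta_m$ and $H_m$ be the total variation and Hellinger distances between their observed histories up to time $m$. Theorem~\ref{thm:main} gives
\begin{equation*}
\Delta_t\leq C\,(t/M)^{d-1}\Delta_M,
\qquad
\Delta_t\leq C\,(t/M)^{d-3/2}H_M,
\qquad t\geq M\geq d(2K-1),
\end{equation*}
where $C$ depends only on $d$. A birth--death system in which only failures are observed attains both exponents.

Second, we determine the statistical price of extrapolation for $s\geq2$ states and finitely many marks. For fixed $M\geq2s(2K-1)$, the law of the observed history up to time $t$ can be estimated uniformly consistently if and only if
\begin{equation*}
t=o\bigl(ML^{1/(4s-3)}\bigr).
\end{equation*}
The lower bound already holds for the reliability at the single time $t$. Theorems~\ref{thm:minimax} and~\ref{thm:mttf} give non-asymptotic minimax bounds for these targets and, under a bound on its value from every state, for the mean time to failure.

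Third, we allow some transitions to go unrecorded, as happens when only the up and down periods of a semi-Markov system are logged. For $M\geq d(d+2)(2K-1)$, Theorem~\ref{thm:silent} gives a total variation comparison with exponent $d(d+1)$. Neither this exponent nor the constant depends on $K$, although the chain augmented by the backward recurrence time has up to $dK$ states. We do not claim that this exponent is optimal.

Section~\ref{S:2} describes the model and represents its observed law by products of independent random matrices. Section~\ref{S:3} bounds the growth of such products. Section~\ref{S:4} compares two horizons, Section~\ref{S:5} treats estimation, and Section~\ref{S:6} discusses the scope of the results.

\section{Hidden Markov renewal framework and notation}
\label{S:2}

Probability distributions on states are row vectors, and $\one$ is a column of ones. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $|\cdot|$. For a random matrix, $\|X\|_p=(\EE|X|^p)^{1/p}$. The positive semidefinite order is $\preceq$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the numbers of states and may change from line to line.

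\subsection{Kernel and observed record}

\begin{defn}
\label{def:model}
Let $E=\{1,\ldots,s\}$, let $K\geq1$ be an integer and let $\cY$ be a measurable space of marks. A \emph{hidden Markov renewal chain} is given by an initial law $\alpha$ on $E$ and by measures $q_{ij}(k,\cdot)$ on $\cY$ such that $\sum_{j\in E}\sum_{k=1}^Kq_{ij}(k,\cY)=1$ for every $i$. The initial state $J_0$ has law $\alpha$. Given the past and $J_{n-1}=i$,
\begin{equation*}
\PP(J_n=j,\ X_n=k,\ Y_n\in dy)=q_{ij}(k,dy),\qquad 1\leq k\leq K.
\end{equation*}
With $S_n=X_1+\cdots+X_n$, the \emph{record up to time $m$} is the sequence of pairs $(S_n,Y_n)$, $n\geq1$, for which $S_n\leq m$. Its law is denoted by $P_m$.
\end{defn}

Self-transitions are allowed. The choice $K=1$ gives all hidden Markov models, with arbitrary emission laws. The choice $Y_n=(J_{n-1},J_n)$ gives fully observed semi-Markov chains. A hidden semi-Markov model with an output at every time step and sojourns at most $K$ is a hidden Markov model on the pairs of state and age. It is therefore covered as a model with at most $sK$ states and unit durations.

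Some restriction on the sojourn tails is necessary, by the non-identifiability result of \citet{THV26}. A kernel with unbounded sojourns enters Definition~\ref{def:model} through their age restriction, applied at age $K$. A sojourn longer than $K$ is replaced by a jump of duration $K$, with a special mark, to one additional absorbing state.

Fix a set of marks that signal a failure, and let $\TD$ be the time of the first jump with such a mark. The reliability is $R(t)=\PP(\TD>t)$, and the mean time to failure is $\MTTF=\EE\TD$. The reliability and the discrete-time failure intensity at times $m\leq t$ are probabilities of events under $P_t$. So is the availability, when repairs are marked and the system starts in operation. A total variation bound for $P_t$ controls all these curves simultaneously.

We compare two chains with the same $K$ and $\cY$, having $s$ and $s'$ states. Primes refer to the second chain. Put $d=s+s'$ and
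\begin{equation*}
\Delta_m=\mathrm{TV}(P_m,P'_m)=\sup_A|P_m(A)-P_m'(A)|,
\qquad
H_m^2=\int\bigl(\sqrt{dP_m}-\sqrt{dP'_m}\bigr)^2 .
\end{equation*}

\subsection{The block representation}
\label{subsec:blocks}

Regard the two kernels as one kernel on the disjoint union of their state spaces, and set $v=(\alpha,-\alpha')$. For an integer $r\geq1$ with $t\geq M\geq r(2K-1)$, define
\begin{equation}
\label{eq:hn}
h=\lfloor M/r\rfloor-K+1,\qquad n=\lceil t/h\rceil .
\end{equation}
Since $K\leq(\lfloor M/r\rfloor+1)/2$, we have $h\geq M/(2r)$ and hence $n\leq3rt/M$.

Cut the sequence of pairs $(X_l,Y_l)$ into \emph{blocks}, closing each block as soon as its total duration reaches $h$. A block lasts between $h$ and $h+K-1\leq M/r$ time units. Thus the record up to time $M$ determines the first $r$ blocks, and the first $n$ blocks determine the record up to time $t$.

Let $A_{ij}(d\omega)$ be the probability, from state $i$, that the first block lies in $d\omega$ and ends in state $j$. Put
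\begin{equation*}
a=d^{-1}\sum_{i,j}A_{ij},\qquad B=\frac{dA}{da}.
\end{equation*}
Then $a$ is a probability measure, and $B$ is a non-negative $d\times d$ matrix whose entries sum to $d$. Let $\omega_1,\omega_2,\ldots$ be independent with law $a$, and define
\begin{equation*}
\Pi_m=B(\omega_1)\cdots B(\omega_m),\qquad D_m=v\Pi_m\one ,
\end{equation*}
with $\Pi_0=I$. By the strong Markov property, the first $m$ blocks under an initial law $\mu$ have density $\mu\Pi_m\one\leq d^m$ with respect to $a^{\otimes m}$. In particular,
\begin{equation}
\label{eq:stoch}
\EE B\one=\one,\qquad \|\Pi_m\|_1\leq d\quad(m\geq0).
\end{equation}
The variable $D_m$ is the difference of the densities under the two chains. Both distances decrease under measurable maps, and $(x-y)^2\leq4d^r(\sqrt x-\sqrt y)^2$ for $x,y\in[0,d^r]$. Therefore
\begin{equation}
\label{eq:transfer}
2\Delta_t\leq\EE|D_n|,\qquad
\EE|D_k|\leq2\Delta_M\quad(k\leq r),\qquad
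\EE D_r^2\leq4d^rH_M^2 .
\end{equation}

\section{Growth of random matrix products}
\label{S:3}

The products $\Pi_m$ are bounded in the Euclidean norm, but this norm does not reflect the closeness of the two records. We construct a quadratic form that does, and in which one factor has bounded norm. Submultiplicativity alone would then give exponential growth in $n$. Using the two norms together reduces it to polynomial growth.

\subsection{An almost invariant quadratic form}

The first lemma is a uniform version of the fact that an increasing chain of subspaces of $\mathbb R^d$ has at most $d$ proper steps. The matrices to which it will be applied are truncated Gramians of the kind used for weighted automata \citep{BPP15}. A linear map on symmetric matrices is called positive if it preserves positive semidefiniteness.

\begin{lemma}
\label{lem:gram}
Let $\Phi$ be a positive linear map on the symmetric $d\times d$ matrices, with $\Phi(I)\preceq bI$. Let $G_0\succeq0$, $\delta\geq0$ and
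\begin{equation*}
G=\sum_{k=0}^{d-1}\Phi^k(G_0)+\delta^2I .
\end{equation*}
Then $\Phi(G)\preceq CG$, where $C$ depends only on $d$ and $b$.
\end{lemma}

\begin{proof}
It suffices to treat $\delta=0$ and $G_0\neq0$. Put $N=d(d+1)/2$ and $\widetilde G=\sum_{k<N}\Phi^k(G_0)$. By positivity, $\Phi$ multiplies the spectral norm of a symmetric matrix by at most $b$, so its eigenvalues have modulus at most $b$. The Cayley--Hamilton theorem gives $\Phi^N=\sum_{k<N}c_k\Phi^k$ with $|c_k|\leq(1+b)^N$. Hence
\begin{equation*}
\Phi(\widetilde G)\preceq C_1\widetilde G,\qquad C_1=1+(1+b)^N .
\end{equation*}
As $G\preceq\widetilde G$, it remains to show that $G\succeq c\widetilde G$ with $c=c(d,b)>0$.

The symmetric matrices whose range lies in that of $\widetilde G$ are those bounded above and below by multiples of $\widetilde G$. They form a $\Phi$-invariant space. After restriction to this space and a change of basis, we may assume that $\widetilde G$ is the identity matrix of some size $r\in\{1,\ldots,d\}$. The pair $(\Phi,G_0)$ then belongs to the set defined by
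\begin{equation*}
\Phi\text{ positive},\qquad \Phi(I)\preceq C_1I,\qquad G_0\succeq0,\qquad \sum_{k<N}\Phi^k(G_0)=I .
\end{equation*}
This set is compact and depends only on $r$, $d$ and $b$.

For any pair in the set, let $V_j$ be the range of $\sum_{k\leq j}\Phi^k(G_0)$. These spaces increase, and $V_0\neq\{0\}$. If $V_{j+1}=V_j$, then $\Phi^{j+1}(G_0)$ is dominated by a multiple of $\sum_{k\leq j}\Phi^k(G_0)$. Applying $\Phi$ shows that $V_{j+2}=V_{j+1}$. Consequently $V_{r-1}=\mathbb R^r$, and $G$ is positive definite. Its smallest eigenvalue is continuous on the compact set, and so is bounded away from zero.
\end{proof}

\subsection{Comparison of two norms}

In this subsection $B=B(\omega)$ is any random $d\times d$ matrix, and $\Pi_m$ is a product of $m$ independent copies. The idea of comparing two ellipsoids through the gaps between their axes comes from the work of \citet{Boc03} on the joint spectral radius. A counterpart of his inequality for averaged norms is given by \citet{Mor16}. Here we need the exact cost of each gap.

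\begin{lemma}
\label{lem:gaps}
Let $p\in\{1,2\}$, $n\geq1$ and $b_1,b_2\geq1$. Let $G$ be positive definite, and let $\sigma_1\geq\cdots\geq\sigma_d$ be the eigenvalues of $G^{1/2}$. Assume that
\begin{equation*}
\|\Pi_m\|_p\leq b_1\quad(0\leq m\leq n),\qquad \|G^{1/2}BG^{-1/2}\|_p\leq b_2 .
\end{equation*}
Then, for $0\leq m\leq n$,
\begin{equation*}
\|G^{1/2}\Pi_mG^{-1/2}\|_p\leq4b_1\prod_{k=1}^{d-1}\min\Bigl\{\frac{\sigma_k}{\sigma_{k+1}},\ 4b_1b_2n\Bigr\}.
\end{equation*}
\end{lemma}

\begin{proof}
We begin with a perturbation bound. Let $(U_l,V_l)$ be independent and identically distributed pairs of matrices. Suppose that $\|U_1\cdots U_m\|_p\leq\beta$ for $0\leq m\leq n$ and that $n\beta\|V_1\|_p\leq1/2$. Then
\begin{equation}
\label{eq:perturb}
\|(U_1+V_1)\cdots(U_m+V_m)\|_p\leq2\beta,\qquad 0\leq m\leq n.
\end{equation}
Indeed, the product equals
\begin{equation*}
U_1\cdots U_m+\sum_{l=1}^mU_1\cdots U_{l-1}\,V_l\,(U_{l+1}+V_{l+1})\cdots(U_m+V_m).
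\end{equation*}
By independence, the maximum $x$ over $m\leq n$ of the left side of \eqref{eq:perturb} is finite and satisfies $x\leq\beta+x/2$.

After an orthogonal change of basis, $G^{1/2}=\Sigma=\diag(\sigma_k)$. Put $\Gamma=4b_1b_2n$, and call the gap $k$ \emph{wide} if $\sigma_k/\sigma_{k+1}>\Gamma$. The wide gaps divide $\{1,\ldots,d\}$ into consecutive groups. Define
\begin{equation*}
\rho_d=1,\qquad \frac{\rho_k}{\rho_{k+1}}=\min\Bigl\{\frac{\sigma_k}{\sigma_{k+1}},\Gamma\Bigr\},\qquad
\xi_k=\frac{\sigma_k}{\rho_k},\qquad \Xi=\diag(\xi_k).
\end{equation*}
The sequence $(\xi_k)$ is non-increasing and is constant on each group.

Let $W$ retain the entries $B_{ij}$ for which $i$ lies in an earlier group than $j$, its other entries being zero. For these pairs, $\sigma_i/\sigma_j\geq\rho_i/\rho_j\geq\Gamma$, and
\begin{equation*}
W_{ij}=\frac{\sigma_j}{\sigma_i}(\Sigma B\Sigma^{-1})_{ij},
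\qquad
(\Xi W\Xi^{-1})_{ij}=\frac{\rho_j}{\rho_i}(\Sigma B\Sigma^{-1})_{ij}.
\end{equation*}
Thus $\|W\|_p$ and $\|\Xi W\Xi^{-1}\|_p$ are both at most $b_2/\Gamma=1/(4b_1n)$.

By \eqref{eq:perturb}, products of at most $n$ copies of $B-W$ have norm at most $2b_1$. These products are block lower triangular. Conjugation by $\Xi$ multiplies each of their non-zero entries by $\xi_i/\xi_j\leq1$, so the same bound holds for products of copies of $\Xi(B-W)\Xi^{-1}$. A second application of \eqref{eq:perturb} restores $\Xi W\Xi^{-1}$ and gives $\|\Xi\Pi_m\Xi^{-1}\|_p\leq4b_1$. Finally, the entries of $\Sigma\Pi_m\Sigma^{-1}$ are those of $\Xi\Pi_m\Xi^{-1}$ multiplied by $\rho_i/\rho_j\leq\rho_1$, and $\rho_1$ is the product in the statement.
\end{proof}

If $v^\top v\preceq G$, then $|vG^{-1/2}|\leq1$. In that case, for every column vector or matrix $u$,
\begin{equation}
\label{eq:sandwich}
|v\Pi_mu|\leq|G^{1/2}\Pi_mG^{-1/2}|\,|G^{1/2}u| .
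\end{equation}
Together with the two lemmas, this gives a non-commutative inequality of Tur\'an type.

\begin{proposition}
\label{prop:turan}
Let $\cZ$ be a set of $d\times d$ matrices of norm at most $d$, and let $\Lambda\geq1$. Assume that $\|\Pi_m\|_1\leq d$ for all $m$. Assume also that $\Lambda^{-1}\EE[\varphi(\omega)B(\omega)]$ lies in the absolutely convex hull of $\cZ$ for every measurable $\varphi$ with $|\varphi|\leq1$. Then, for every row $v$, column $u$ and $n\geq1$,
\begin{equation*}
\EE|v\Pi_nu|\leq C(\Lambda n)^{d-1}\sup\bigl\{|vZ_1\cdots Z_ku|:\ 0\leq k<d,\ Z_1,\ldots,Z_k\in\cZ\bigr\}.
\end{equation*}
\end{proposition}

\begin{proof}
Denote the supremum by $\eta$. Replacing $\cZ$ by its closure, we may assume that it is compact. Among the bases of its linear span formed by elements of $\cZ$, choose one of maximal volume, say $Z^{(1)},\ldots,Z^{(r)}$ with $r\leq d^2$. By Cramer's rule, every element of $\cZ$ has coordinates in $[-1,1]$ in this basis.

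Apply Lemma~\ref{lem:gram} with $\Phi(X)=\sum_l(Z^{(l)})^\top XZ^{(l)}$, $G_0=v^\top v$ and $\delta>0$. The inequality $\Phi(G)\preceq CG$ bounds $|G^{1/2}Z^{(l)}G^{-1/2}|$ for every $l$. Hence $|G^{1/2}ZG^{-1/2}|\leq C$ for all $Z\in\cZ$. Taking for $\varphi$ the sign of each entry of $G^{1/2}BG^{-1/2}$ in turn, we obtain $\|G^{1/2}BG^{-1/2}\|_1\leq C\Lambda$. Moreover,
\begin{equation*}
u^\top Gu=\sum_{k<d}\ \sum_{l_1,\ldots,l_k}\bigl(vZ^{(l_1)}\cdots Z^{(l_k)}u\bigr)^2+\delta^2|u|^2\leq C\eta^2+\delta^2|u|^2 .
\end{equation*}
Lemma~\ref{lem:gaps} and \eqref{eq:sandwich} give $\EE|v\Pi_nu|\leq C(\Lambda n)^{d-1}(\eta+\delta|u|)$. Let $\delta\to0$.
\end{proof}

\section{Comparison of two horizons}
\label{S:4}

\subsection{Total variation and Hellinger bounds}

The total variation bound follows directly from Proposition~\ref{prop:turan}. Sampling error, however, is governed by the Hellinger distance, and for it half a power can be saved. The reason is that $(D_m)$ is a martingale, so that one of the $d-1$ gaps costs $\sqrt n$ in place of $n$.

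\begin{theorem}
\label{thm:main}
Consider two hidden Markov renewal chains with $d$ states in total and sojourn times at most $K$. There is a constant $C$, depending only on $d$, such that
\begin{align}
\Delta_t&\leq C\,(t/M)^{d-1}\,\Delta_M &&\text{for } t\geq M\geq(d-1)(2K-1),\label{eq:tv}\\
\Delta_t&\leq C\,(t/M)^{d-3/2}\,H_M &&\text{for } t\geq M\geq d(2K-1).\label{eq:hel}
\end{align}
\end{theorem}

\begin{proof}
For \eqref{eq:tv}, use the block representation with $r=d-1$, and let $\cZ=\{\EE[\varphi B]:|\varphi|\leq1\}$. If $Z_l=\EE[\varphi_lB]$ and $k<d$, then
\begin{equation*}
|vZ_1\cdots Z_k\one|=\bigl|\EE[\varphi_1(\omega_1)\cdots\varphi_k(\omega_k)D_k]\bigr|\leq2\Delta_M .
\end{equation*}
Proposition~\ref{prop:turan} applies with $\Lambda=1$ by \eqref{eq:stoch}. With \eqref{eq:transfer}, it gives $\Delta_t\leq Cn^{d-1}\Delta_M$, which is \eqref{eq:tv}.

For \eqref{eq:hel}, take $r=d$ and put $\varepsilon^2=\EE D_d^2$. By \eqref{eq:transfer}, it is enough to prove
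\begin{equation}
\label{eq:goal}
\EE|D_n|\leq Cn^{d-3/2}\varepsilon .
\end{equation}
Define
\begin{equation*}
e(\omega)=B(\omega)\one-\one,\qquad \Psi=\EE[ee^\top],\qquad \zeta^2=\tr\Psi .
\end{equation*}
We have $\EE e=0$. Since the entries of $B$ are non-negative and sum to $d$, we also have $\zeta\leq d$ and $\Psi\one=0$. Let $\Phi(X)=\EE[B^\top XB]$, so that $\Phi(I)\preceq d^2I$, and put
\begin{equation*}
G_k=\Phi^k(v^\top v)=\EE\bigl[(v\Pi_k)^\top(v\Pi_k)\bigr],\qquad G^\circ=\sum_{k<d}G_k .
\end{equation*}
The sequence $(D_m)$ is a martingale with $D_0=0$ and increments $v\Pi_me(\omega_{m+1})$. Therefore
\begin{equation}
\label{eq:mart}
\EE D_m^2=\sum_{k<m}\EE|v\Pi_k\Psi^{1/2}|^2=\sum_{k<m}\tr(G_k\Psi).
\end{equation}
In particular,
\begin{equation}
\label{eq:small}
\tr(G^\circ\Psi)=\varepsilon^2,\qquad \one^\top G^\circ\one=\sum_{k<d}\EE D_k^2\leq d\varepsilon^2 .
\end{equation}
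If $\zeta=0$, then $D_n=0$ by \eqref{eq:mart}. If $\varepsilon=0$, then $D_k=0$ for $k\leq d$, and $D_n=0$ by Proposition~\ref{prop:turan}. Assume that both are positive, and set
\begin{equation*}
\delta=\varepsilon/\zeta,\qquad G=G^\circ+\delta^2I .
\end{equation*}
By Lemma~\ref{lem:gram},
\begin{equation*}
\|G^{1/2}BG^{-1/2}\|_2^2=\tr\bigl(G^{-1/2}\Phi(G)G^{-1/2}\bigr)\leq C .
\end{equation*}

We next show that the last gap of $G$ is bounded. Let $u$ be a unit eigenvector of $\Psi$ for its largest eigenvalue, which is at least $\zeta^2/d$. Then $u$ is orthogonal to $\one$, and \eqref{eq:small} gives $u^\top G^\circ u\leq d\delta^2$. It also gives $d^{-1}\one^\top G^\circ\one\leq\varepsilon^2\leq d^2\delta^2$. The quadratic form $G^\circ$ thus has trace at most $2d^2\delta^2$ on the plane spanned by $u$ and $\one$. By the min--max principle, the two smallest eigenvalues of $G$ lie between $\delta^2$ and $(2d^2+1)\delta^2$. Lemma~\ref{lem:gaps} now shows, for $p=1$ and for $p=2$, that
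\begin{equation}
\label{eq:onegap}
\max_{m\leq n}\|\Pi_m\|_p\leq C
\quad\Longrightarrow\quad
\max_{m\leq n}\|G^{1/2}\Pi_mG^{-1/2}\|_p\leq C'n^{d-2},
\end{equation}
where $C'$ depends only on $C$ and $d$.

Suppose first that $n\zeta^2\geq1$. We use \eqref{eq:onegap} with $p=1$, as \eqref{eq:stoch} allows. Since $|G^{1/2}\one|\leq C\delta$, inequality \eqref{eq:sandwich} gives
\begin{equation*}
\EE|D_n|\leq Cn^{d-2}\varepsilon/\zeta\leq Cn^{d-3/2}\varepsilon .
\end{equation*}

Suppose next that $n\zeta^2<1$. For a non-negative row $x$,
\begin{equation*}
\EE(xB\one)^2=(x\one)^2+x\Psi x^\top\leq(1+\zeta^2)(x\one)^2 .
\end{equation*}
Iterating this for each row of $\Pi_m$ yields $\|\Pi_m\|_2^2\leq d(1+\zeta^2)^m\leq3d$ for $m\leq n$. Hence \eqref{eq:onegap} applies with $p=2$. Moreover $|G^{1/2}\Psi^{1/2}|^2=\tr(G\Psi)=2\varepsilon^2$. By \eqref{eq:mart} and \eqref{eq:sandwich},
\begin{equation*}
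\EE D_n^2\leq n\cdot Cn^{2(d-2)}\varepsilon^2 .
\end{equation*}
This proves \eqref{eq:goal} in both cases.
\end{proof}

\begin{myrem}
For hidden Markov models, \eqref{eq:tv} holds from the classical identification length $M=s+s'-1$ onwards. In particular $\Delta_{2M}\leq C\Delta_M$, with a constant that is free of $M$, of the emission laws and of the transition probabilities. The second chain may be any fitted model, so the theorem also bounds the extrapolation error of an arbitrary fitting method in terms of its error on the observation window.
\end{myrem}

\begin{myrem}
The minimal horizon must be of order $dK$. A chain that passes deterministically through $s'$ states, with sojourns of length $K$, can produce its first unusual mark at time $s'K$. Before that time its record is that of a one-state chain.
\end{myrem}

\subsection{An extremal repairable system}
\label{subsec:extremal}

Let $2\leq s\leq s'$, $K=1$ and $\cY=\{0,1\}$, where the mark $1$ denotes a failure followed by immediate repair. Fix $t\geq d-1$, $\theta=1/(8t)$ and $\delta\in(0,1/2]$. Each time step is, independently, a \emph{rise}, a \emph{fall} or a \emph{shock}, each with probability $\theta$, and is idle otherwise. Each fall is independently \emph{flagged} with probability $\delta$.

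Both systems start in state $1$. Shocks and idle steps leave the state unchanged, and a failure occurs exactly when a shock finds the system in state $1$. In the first system, a rise sends $i$ to $\min(i+1,s)$ and a fall sends $i$ to $\max(i-1,1)$. In the second, a rise sends $i$ to $\min(i+1,s')$ and a fall sends $i$ to $\max\{\min(i,s)-1,1\}$, except that flagged falls are ignored in state $s'$.

\begin{proposition}
\label{prop:sharp}
For these two systems and $1\leq M\leq t$,
\begin{equation*}
R'(t)-R(t)\geq c\delta,\qquad
\Delta_M\leq\delta\binom{M}{d-1}\theta^{d-1},\qquad
H_M^2\leq\mathrm{KL}(P_M\,\|\,P'_M)\leq8\delta^2(M/t)^{2d-3}.
\end{equation*}
Hence both exponents in Theorem~\ref{thm:main} are optimal for all $s,s'\geq2$. For $K=1$, the condition $M\geq d-1$ in \eqref{eq:tv} cannot be weakened.
\end{proposition}

\begin{proof}
Drive the systems by the same steps. Then $J_m\leq\min(J'_m,s)$ for all $m$, with equality until a fall is ignored. Every failure of the second system is therefore a failure of the first.

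Suppose that the non-idle steps up to time $t$ are, in this order, $s'-1$ rises, one flagged fall, $s-2$ further falls and one shock. Then only the first system fails. This event has probability
\begin{equation*}
\delta\binom{t}{d-1}\theta^{d-1}(1-3\theta)^{t-d+1}\geq c\delta ,
\end{equation*}
which proves the first bound. Conversely, the records up to time $M$ can differ only if the first $M$ steps contain this pattern as a subsequence. A union bound gives the second inequality.

In each system the failures form a renewal process. Let $y_u$ be the probability of no failure in the first $u$ steps, and let $x_u$ be the probability that, in addition, the state is then $1$. Given that $u$ steps have passed since the last renewal, the next mark is $1$ with probability $\lambda_u=\theta x_u/y_u$. For $u<M$ and in both systems, $y_u\geq x_u\geq(1-3\theta)^u\geq1/2$.

Up to time $M$ the two systems occupy state $1$ at the same times, unless the pattern without its final shock occurs as a subsequence. So $|x_u-x_u'|$ and $|y_u-y_u'|$ are at most $\pi=\delta(M\theta)^{d-2}$. It follows that $|\lambda_u-\lambda'_u|\leq4\theta\pi$, while $\theta/2\leq\lambda_u'\leq\theta$. The chain rule for relative entropy gives
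\begin{equation*}
\mathrm{KL}(P_M\,\|\,P'_M)\leq M\max_{u<M}\frac{(\lambda_u-\lambda_u')^2}{\lambda_u'(1-\lambda_u')}\leq64M\theta\pi^2\leq8\delta^2(M/t)^{2d-3}.
\end{equation*}
The final assertions follow from $\Delta_t\geq R'(t)-R(t)$ and $\Delta_{d-2}=0$.
\end{proof}

\subsection{Unrecorded transitions}
\label{subsec:silent}

We now allow an additional \emph{silent} mark. Jumps carrying it are deleted from the record, and $\Delta_m$ refers to what remains. This covers a semi-Markov system for which only failures and repairs are logged, or only entrances into certain states, possibly with missed detections. The gaps between recorded jumps are then unbounded. We show that the long gaps are linear combinations of short ones, with coefficients that do not grow with $K$.

\begin{theorem}
\label{thm:silent}
Consider two chains with $d$ states in total, sojourn times at most $K$, and possibly silent jumps. If $t\geq M\geq d(d+2)(2K-1)$, then
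\begin{equation*}
\Delta_t\leq C\,(t/M)^{d(d+1)}\Delta_M ,
\end{equation*}
where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Define $h$ and $n$ by \eqref{eq:hn} with $r=d(d+2)$. Put $\bar h=h+K-1$ and $\ell=(d+1)\bar h$. On the disjoint union of the state spaces, let $Q_0(z)$ and $Q(z,dy)$ be the generating matrices, in the duration, of the silent and the recorded parts of the kernel. Let $F_{ij}(g,dy)$ be the probability, from $i$, that the first recorded jump occurs at time $g$, has its mark in $dy$ and leads to $j$. Its generating matrix is $F(z,dy)=(I-Q_0(z))^{-1}Q(z,dy)$.

\emph{Step 1: continuation of the gaps.} Let $U(z)$ consist of the terms of $(I-Q_0(z))^{-1}$ of degree less than $h$. Then $U(I-Q_0)=I-W$, where $W$ consists of the terms of $UQ_0$ of degree at least $h$. The matrix $W$ describes the first jump at or after time $h$, on the event that it and all earlier jumps are silent. Its coefficients are non-negative, its degrees lie in $[h,\bar h]$, and $W(1)$ is substochastic.

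The polynomial $\beta=\det(I-W)$ has degree at most $d\bar h$, and the absolute values of its coefficients sum to at most $2^d$. The series $1/\beta=\exp(\sum_{k\geq1}k^{-1}\tr W^k)$ has non-negative coefficients. The eigenvalues of $W(e^{-1/t})$ have modulus at most $e^{-h/t}$. Thus the coefficients of $1/\beta$ up to degree $t$ sum to at most
\begin{equation*}
e/\beta(e^{-1/t})\leq e(1-e^{-h/t})^{-d}\leq C(t/M)^d .
\end{equation*}

The product $\beta F=\adj(I-W)\,UQ$ is a polynomial of degree at most $d\bar h$. Let $F_{\geq h}$ consist of the terms of $F$ of degree at least $h$. Then $\beta F_{\geq h}$ is a polynomial of degree at most $\ell$, and its coefficients involve only $F(g',\cdot)$ with $h\leq g'\leq\ell$. Dividing by $\beta$, we obtain real numbers $\gamma(g,g')$ such that
\begin{equation}
\label{eq:continuation}
F(g,\cdot)=\sum_{g'=h}^{\ell}\gamma(g,g')F(g',\cdot)\quad(g\geq h),
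\qquad
\max_{g'}\sum_{g=h}^{t}|\gamma(g,g')|\leq\Lambda_0:=C(t/M)^d .
\end{equation}

\emph{Step 2: blocks with a cut-off.} Add a cemetery state $\partial$, with coordinate row $e_\partial$, and extend $v$ by a zero. For $u\in\{\ell,t\}$, define a $u$-block as follows. It begins with the list $w$ of recorded jumps at elapsed times less than $h$. Let $\tau(w)$ be the last of these times, or zero if there is none. If the next recorded jump comes after a gap $g\leq u$ and has mark $y$, the block is $(w,g,y)$ and the following block starts at that jump. Otherwise the block is $(w,\mathrm{stop})$ and the chain moves to $\partial$. From $\partial$, all blocks equal one fixed symbol.

Let $F(dw)$ be the product of the matrices $F$ along $w$. The two kinds of block have the matrix measures
\begin{equation*}
F(dw)F(g,dy)\quad(h-\tau(w)\leq g\leq u),
\qquad
F(dw)\Bigl(\one-\sum_{g\leq u}F(g,\cY)\one\Bigr)e_\partial ,
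\end{equation*}
padded with zeros to size $d+1$. Together with the unit mass from $\partial$ to itself, they define a matrix measure $A^{(u)}$. An $\ell$-block is decided within $h-1+\ell\leq(d+2)\bar h$ time units. Hence the record up to time $M$ determines the first $d$ of the $\ell$-blocks. The first $n$ of the $t$-blocks determine the record up to time $t$.

\emph{Step 3: comparison.} Let $\cZ_0=\{\int\varphi\,dA^{(\ell)}:|\varphi|\leq1\}$ and $\cZ=\cZ_0\cup\{Z\one e_\partial:Z\in\cZ_0\}$. The absolute row sums of these matrices are at most one. A product $vZ_1\cdots Z_k\one$ with $k\leq d$ and factors in $\cZ_0$ is at most $2\Delta_M$ in absolute value. If some factor is of the second kind, the product splits at the first $\one e_\partial$ into such a product and a number in $[-1,1]$. The same bound therefore holds for factors in $\cZ$.

For $|\varphi|\leq1$, the matrix $\int\varphi\,dA^{(t)}$ is the sum of an element of $\cZ_0$ and of
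\begin{equation*}
\sum_{\ell<g\leq t}\int\varphi(w,g,y)F(dw)F(g,dy)
-\sum_{\ell<g\leq t}\int\varphi(w,\mathrm{stop})F(dw)F(g,dy)\,\one e_\partial .
\end{equation*}
Substitute \eqref{eq:continuation}, noting that $(w,g',y)$ is an $\ell$-block whenever $h\leq g'\leq\ell$. Each of the two sums then belongs to $\Lambda_0\cZ$. Form $B$ from $A^{(t)}$ as in Subsection~\ref{subsec:blocks}. Proposition~\ref{prop:turan} applies in dimension $d+1$ with $\Lambda=1+2\Lambda_0$, and gives
\begin{equation*}
2\Delta_t\leq\EE|v\Pi_n\one|\leq C(\Lambda n)^d\Delta_M\leq C(t/M)^{d(d+1)}\Delta_M .\qedhere
\end{equation*}
\end{proof}

\section{Estimation beyond the observation horizon}
\label{S:5}

We return to Definition~\ref{def:model} and assume that $\cY$ is finite, with at least one failure mark and at least one other mark. Let $\cM$ be the compact set of all models with $s$ states and sojourn times at most $K$. The data are $L$ independent records with law $P_M$. The model has $p=s+s^2K|\cY|$ parameters, and there are at most $(|\cY|+1)^M$ possible records. Put
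\begin{equation*}
V=\min\bigl\{(|\cY|+1)^M,\ p\log(pML)\bigr\}.
\end{equation*}

\subsection{Finite-horizon estimation}

By Theorem~\ref{thm:main}, it suffices to fit a member of $\cM$ on the observation window. Its parameters need not be close to the true ones. The following bound is standard, and the likelihood argument is of the type used by \citet{BC91}. We include the proof for completeness.

\begin{lemma}
\label{lem:fit}
There is an estimator with values in $\cM$ whose Hellinger distance $\widehat H_M$ from the true model at horizon $M$ satisfies $\EE\widehat H_M\leq C\sqrt{V/L}$, uniformly over $\cM$.
\end{lemma}

\begin{proof}
The expected squared Hellinger distance between $P_M$ and the empirical law of the records is bounded by the expected $\chi^2$-divergence, and so by $(|\cY|+1)^M/L$. A member of $\cM$ closest to the empirical law attains the first term of $V$, by the triangle inequality.

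For the second term, put $\gamma=1/\{2L(M+2)\}$. Let $\mathcal G$ be the set of models whose parameters are multiples of $\gamma/p$, so that $\log|\mathcal G|\leq Cp\log(pML)$. By rounding upwards and adding the missing mass, we find a member of $\mathcal G$ whose parameters are all at least $1-\gamma$ times the true ones. The probability of a record is a sum of products of at most $M+2$ parameters. The maximum likelihood estimator over $\mathcal G$ therefore has a likelihood ratio of at least $(1-\gamma)^{L(M+2)}\geq1/2$ to the true model.

For a fixed model at Hellinger distance $H$, the square root of this ratio has expectation at most $\exp(-LH^2/2)$. Summing over $\mathcal G$ gives $\EE\exp(L\widehat H_M^2/2)\leq\sqrt2\,|\mathcal G|$. Jensen's inequality completes the proof.
\end{proof}

\subsection{The observed law and the reliability function}

\begin{theorem}
\label{thm:minimax}
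Let $s\geq2$ and $t\geq M\geq2s(2K-1)$, and put $\psi_t=(t/M)^{2s-3/2}L^{-1/2}$. There are constants $c,C>0$, depending only on $s$, such that
\begin{equation*}
c\min\{1,\psi_t\}
\leq\inf_{\widehat R}\sup_{\cM}\EE|\widehat R-R(t)|
\leq\inf_{\widehat P}\sup_{\cM}\EE\,\mathrm{TV}(\widehat P,P_t)
\leq C\min\{1,\sqrt V\,\psi_t\}.
\end{equation*}
The infima are taken over all estimators. The model fitted in Lemma~\ref{lem:fit}, which does not depend on $t$, attains the upper bound for every $t\geq M$.
\end{theorem}

\begin{proof}
For the upper bound, apply \eqref{eq:hel} with $d=2s$ to the true and fitted models, and take expectations. The middle inequality holds because $R(t)$ is the probability of an event under $P_t$.

For the lower bound, use the systems of Proposition~\ref{prop:sharp} with $s'=s$ and $\delta=\frac14\min\{1,\psi_t\}$. Both belong to $\cM$. The relative entropy between the two laws of the sample is at most $8L\delta^2(M/t)^{4s-3}\leq1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument shows that the two risks of any estimator sum to at least $\{R'(t)-R(t)\}/2\geq c\delta$.
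\end{proof}

For fixed $M$, $K$ and $\cY$, the factor $V$ is bounded and the two sides match. Uniformly consistent estimation is then possible exactly when $t=o(ML^{1/(4s-3)})$. The attainable horizon grows as $L^{1/5}$ for two hidden states and as $L^{1/9}$ for three. If $M$ grows while $K$ and $\cY$ stay fixed, the two sides differ by a factor of order at most $\sqrt{\log(ML)}$.

\begin{myrem}
The proof of Lemma~\ref{lem:fit} is unchanged in the presence of silent jumps, once the silent mark is counted in $\cY$. For $M\geq4s(s+1)(2K-1)$, Theorem~\ref{thm:silent} and the inequality $\Delta_M\leq H_M$ then give the upper bound $C(t/M)^{2s(2s+1)}\sqrt{V/L}$.
\end{myrem}

\subsection{Mean time to failure}

The mean time to failure involves the whole time axis. For $\tau>0$, let $\cM_\tau$ be the set of models in $\cM$ for which $\EE_i\TD\leq\tau$ from every initial state $i$. This is a quantitative form of the spectral radius condition of \citet{THV26}. The set $\cM_\tau$ is compact, because $\EE_i\TD$ is lower semicontinuous in the parameters.

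\begin{theorem}
\label{thm:mttf}
Let $s\geq2$, $M\geq2s(2K-1)$ and $\tau\geq16s^2M$, and put $\psi_\tau=(\tau/M)^{2s-3/2}L^{-1/2}$. Then, with constants depending only on $s$,
\begin{equation*}
c\,\tau\min\{1,\psi_\tau\}
\leq\inf_{\widehat m}\sup_{\cM_\tau}\EE|\widehat m-\MTTF|
\leq C\tau\min\{1,\sqrt V\,\psi_\tau\}.
\end{equation*}
\end{theorem}

\begin{proof}
Take two models in $\cM_\tau$, put $d=2s$, and form blocks with $h=\lceil2\tau\rceil$. Let $W_{ij}$ be the probability, from $i$, that the first block contains no failure and ends in $j$. By Markov's inequality, the row sums of $W$ are at most $1/2$. Let $u_i$ be the expectation, from $i$, of the minimum of $\TD$ and the duration of the first block. Then
\begin{equation*}
\MTTF-\MTTF'=\sum_{k\geq0}x_k,\qquad x_k=vW^ku .
\end{equation*}
Each $x_k$ is the difference between the two expectations of a function of the first $k+1$ blocks with values in $[0,h+K]$. Hence $|x_k|\leq(h+K)\Delta_{d(h+K)}$ for $k<d$.

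The function
\begin{equation*}
\det(I-zW)\sum_{k\geq0}x_kz^k=v\adj(I-zW)\,u
\end{equation*}
is a polynomial of degree less than $d$. The left side shows that its coefficients are at most $2^d\max_{k<d}|x_k|$ in absolute value. Put $z=1$ and use $|\det(I-W)|\geq2^{-d}$. Since $h+K\leq4\tau$, inequality \eqref{eq:hel} gives
\begin{equation*}
|\MTTF-\MTTF'|\leq C\tau\,\Delta_{d(h+K)}\leq C\tau(\tau/M)^{2s-3/2}H_M .
\end{equation*}
Choose a member of $\cM_\tau$ closest, in Hellinger distance at horizon $M$, to the estimator of Lemma~\ref{lem:fit}. Its distance from the true model is at most $2\widehat H_M$, and its mean time to failure is at most $\tau$. This proves the upper bound.

For the lower bound, use the two systems from the proof of Theorem~\ref{thm:minimax} with $t=\lfloor\tau/(16s^2)\rfloor\geq M$. The second is a birth--death chain with stationary weights $w_1=\cdots=w_{s-1}=1$ and $w_s=1/(1-\delta)$. The first is the case $\delta=0$. Failures are renewals, with long-run rate $\theta/\sum_jw_j$. Thus
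\begin{equation*}
\MTTF'=\theta^{-1}\sum_jw_j,\qquad \MTTF'-\MTTF\geq\delta/\theta=8t\delta .
\end{equation*}
The mean passage time from $k$ to $k-1$ is $\theta^{-1}\sum_{j\geq k}w_j\leq s/\theta$. So $\EE_i\TD\leq2s^2/\theta\leq\tau$ from every state, and both systems belong to $\cM_\tau$. The two-point argument concludes the proof.
\end{proof}

\section{Conclusion}
\label{S:6}

For finite hidden Markov renewal chains with bounded sojourns, a window of order $dK$ determines the observed process at all later times, and does so stably. In the worst case an error on the window is amplified by $(t/M)^{d-1}$ if it is measured in total variation, and by $(t/M)^{d-3/2}$ if it is measured in Hellinger distance. Exposure and rank conditions are not needed for this. In terms of the minimax rate at a fixed horizon, the whole observed law of an arbitrary hidden system is no harder to extrapolate than one reliability value of a birth--death system.

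The results concern functionals of the observed record. Failures that leave no trace in it need further identifying assumptions. The number of states must be bounded in advance. The constants are not explicit, because Lemma~\ref{lem:gram} uses compactness, so the bounds describe rates and do not supply numerical confidence envelopes.

Three questions remain open. We have not determined the best exponent in the presence of silent jumps. We have not closed the factor $\sqrt V$ between the minimax bounds when $M$ or $K$ grows. Finally, hidden semi-Markov models with an output at every step and unobserved jump times are covered only through the chain of states and ages, so that their exponent grows with $K$. We do not know whether a comparison depending only on the number of physical states holds for them.

\end{document}
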